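# LINEAR COMBINATIONS OF THE DIRECTIONS OF A FIXED ANALYTIC KERNEL FUNCTION CLOSE THE LARGE-UPDATE GAP IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A large-update interior-point method reduces the barrier parameter by a constant factor and then recenters along the search directions of a kernel function. The established iteration bounds for such methods exceed the small-update bound $O(\sqrt n\log\frac n\epsilon)$ by a factor between $\log n$ and $\sqrt n$. Touil and Fathi-Hafshejani claimed that a modified logarithmic kernel removes this factor. We show that the claim fails for their step size, and that the bound is nevertheless attainable with their directions if an inner iteration may combine several of them. The result holds for every fixed strongly convex kernel whose derivative is analytic with at most linear growth, including the classical logarithmic kernel. From a start in a wide neighbourhood of the central path, and in exact arithmetic, our deterministic large-update algorithm solves $O(\sqrt n\log\frac n\epsilon)$ kernel systems and no other linear system. The proof rests on an adaptive chain of overweighted correctors whose amortized cost is constant.

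*Keywords:* linear programming, primal-dual interior-point methods, kernel functions, large-update methods, amortized complexity

*Classification:* 90C05, 90C51

## 1. INTRODUCTION

We study the pair of linear programming (LP) problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

with $A\in\mathbb R^{m\times n}$, under two standard hypotheses:

- (H$_1$) $A$ has rank $m$.
- (H$_2$) There is a feasible triple $(x,y,s)$ with $x>0$ and $s>0$.

An interior-point method (IPM) based on a kernel function $\psi$ multiplies the barrier parameter $\mu$ by $1-\theta$ and then recenters with $\mu$ fixed. Small-update methods, with $\theta=\Theta(1/\sqrt n)$, need $O(\sqrt n\log\frac n\epsilon)$ iterations. Large-update methods, with constant $\theta$, are preferred in practice, but their classical bound for the logarithmic kernel is $O(n\log\frac n\epsilon)$ [12]. A similar gap separates the damped Newton method from path following for self-concordant functions [6].

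Most work on this gap has sought a better kernel. Peng, Roos and Terlaky [11] reached $O(\sqrt n\log n\log\frac n\epsilon)$ with a barrier degree that grows with $n$. Bai, El Ghami and Roos [2] obtained $O(\sqrt n\log^2n\log\frac n\epsilon)$ with a fixed exponential kernel. Other work changes the right-hand side of the linear system. Ai and Zhang [1] attain $O(\sqrt n\log\frac n\epsilon)$ by weighting its positive and negative parts differently. Power series methods [7, 10] use $r$ systems per iteration, and in a wide neighbourhood they replace $\sqrt n$ by $n^{(r+1)/(2r)}$ [7]. They therefore reach $O(\sqrt n\log\frac n\epsilon)$ iterations with about $\log n$ systems in each.

Touil and Fathi-Hafshejani [14] proposed the kernel

$$\psi(t)=\frac{t^2-1}{2}+2\log\frac{1+t}{2t}\tag{1}$$

and announced the large-update bound $O(\sqrt n\log\frac n\epsilon)$. Their estimate contains a factor $\lambda=1+1/t_0$, where $t_0$ is an assumed lower bound on the arguments of $\psi$. They treat $\lambda$ as a constant, which it is not. This leaves a question: do the directions of a mild kernel such as (1) suffice to recenter with $O(\sqrt n)$ linear systems?

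### 1.1. Contribution

We answer this question for algorithms that may form linear combinations of the directions they have computed, as is customary in the complexity theory of first-order methods.

- With the default step size of [14], a single large update from the central path can require $5n$ inner iterations, on every LP (Proposition 2.3).
- For every fixed kernel that is admissible in the sense of Definition 2.1, and a start with $x^0s^0\ge\frac12\mu^0\mathbf e$ that meets the usual proximity condition, Algorithm 1 solves $O(\sqrt n\log\frac n\epsilon)$ kernel systems (Theorem 3.6). The target $\mu$ and the kernel never change within an outer iteration. Admissible kernels include (1), the logarithmic kernel, and even $\frac12(t-1)^2$, which has no barrier term.
- If other right-hand sides are allowed, a variant has the same iteration bound. It uses one factorization per iteration and, on average, fewer than two correctors of Mehrotra type.

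We know of no earlier proof of this bound for the directions of a fixed kernel. We do not improve the $\sqrt n$ bound for LP itself, and we do not claim it for the one-direction update of [14]. Arithmetic is exact, and our constants are large.

The second-order corrector is due to Mehrotra [9]. Repeated and weighted correctors appear in [4, 5]. Our first combination of directions is of extragradient type [8]. The recursion for the later ones is modelled on reverse-mode differentiation and its link with quadratic invariants [13]. Our potential has the form of the barrier in [3]. The new ingredients are to overweight the correctors so that a long chain of them pays for itself, and to build them from kernel directions alone.

Section 2 describes the kernels and the algorithm, Section 3 contains the analysis, and Section 4 gives some remarks.

Products, quotients, roots and inequalities of vectors are componentwise. The all-one vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$.

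## 2. SEARCH DIRECTIONS AND KERNEL FUNCTIONS

By (H$_1$), $y$ is determined by $s$, so we write points as $z=(x,s)$. For a strictly feasible $z$ and $\mu>0$, let

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i).$$

The *kernel system* at $z$ is

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2}$$

It is system (4) of [14] in unscaled form. We denote its solution by $D(z)=(\Delta x,\Delta s)$.

Fix $z$ and $\mu$. We scale primal vectors by $v/x$ and dual vectors by $v/s$. Then $z$ becomes $(v,v)$, $\mu$ becomes $1$, and the feasible primal and dual directions fill two complementary orthogonal subspaces. A scaled direction $(d_x,d_s)$ is identified with $d=d_x+d_s\in\mathbb R^n$. In particular $D(z)=-\nabla\Psi(v)$. With $h=(d_x-d_s)/2$ we have

$$\|d_x\|^2+\|d_s\|^2=\|d\|^2,\qquad \|h\|=\tfrac12\|d\|,\qquad d_xd_s=\tfrac14d^2-h^2.\tag{3}$$

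If $z+d$ is strictly feasible, its scaled vector $v_+$ satisfies

$$v_+^2=v^2+vd+d_xd_s,\qquad v_+=v+\frac d2-\frac{h^2}{v+d/2+v_+}.\tag{4}$$

### 2.1. Admissible kernels and their properties

**Definition 2.1.** A twice differentiable function $\psi$ on $(0,\infty)$ is *admissible* if the following hold.

- (K$_1$) $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$.
- (K$_2$) There are $M\ge1$ and $0<\delta\le\frac12$ such that, for each $t\ge\frac12$, $\psi'$ extends holomorphically to the disc $|u-t|<\delta t$ and has modulus at most $Mt$ there.

Suppose that $\psi(1)=0$ and $\psi'(t)=t-k(t)$, where $k$ is nonincreasing, $k(1)=1$, and $k$ is bounded and holomorphic on $\operatorname{Re}u>\frac14$. Then $\psi$ is admissible with $\delta=\frac12$. The choice $k(t)=2/(t^2+t)$ gives (1). Other examples are $k(t)=1/t$, $t^{-q}$ with fixed $q>0$, $t^{-2}e^{1/t-1}$, and $1$.

From now on $\psi$ is admissible.

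**Lemma 2.2.**

(i) For $t>0$, $|\psi'(t)|\ge|t-1|$ and $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$.

(ii) For $t\ge\frac12$, $\psi''(t)\le M/\delta$.

(iii) If $v\ge\frac12\mathbf e$ and $\Psi(v)\le\tau$, then

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\Psi_0:=\frac{M(\sqrt{2\tau}+\theta\sqrt n)^2}{2\delta(1-\theta)}.$$

Proof. Part (i) follows by integrating $\psi''\ge1$, as in [2]. Part (ii) is Cauchy's estimate, and it gives $\psi(t)\le\frac M{2\delta}(t-1)^2$ for $t\ge\frac12$. For (iii), combine this with

$$\|v-\sqrt{1-\theta}\,\mathbf e\|\le\|v-\mathbf e\|+\theta\sqrt n\le\sqrt{2\tau}+\theta\sqrt n.\qquad\square$$

The default step size of [14] is $\bar\alpha=1/\psi''(t)$, where $t\in(0,1]$ solves $-\psi'(t)=2\|\nabla\Psi(v)\|$.

**Proposition 2.3.** For the kernel (1), a default step decreases $\Psi$ by at most $\frac12$. Hence, on every LP started at $v=\mathbf e$ with $\theta=0.9$ and $\tau=n$, the first outer iteration takes at least $5n$ default steps to restore $\Psi\le\tau$.

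Proof. The equation for $t$ gives $1/(t^2+t)\ge\|\nabla\Psi\|$. Therefore

$$\psi''(t)=1+\frac{4t+2}{(t^2+t)^2}\ge1+2\|\nabla\Psi\|^2 .$$

Let $d=-\bar\alpha\nabla\Psi$. If $v_i>1$, then $0<\psi'(v_i)<v_i$ and $v_i+d_i/2\ge v_i/2$. Convexity of $\psi$, together with (3) and (4), yields

$$\Psi(v)-\Psi(v_+)\le\nabla\Psi^T(v-v_+)\le\tfrac12\bar\alpha\|\nabla\Psi\|^2+2\|h\|^2\le\bar\alpha\|\nabla\Psi\|^2\le\tfrac12 .$$

After the first update, $\Psi=n\psi(\sqrt{10})>3.6\,n$. □

### 2.2. The algorithm

We use the constants

$$C_0=\frac{38400M}{\delta},\qquad \eta=\frac1{100C_0^2},\qquad \gamma=C_0\eta,\qquad \kappa_j=10^{j+1}.$$

Thus $\gamma\le1/100$ and $\gamma^2=\eta/100$.

Given a step size $\alpha$ and a vector field $F$, write

$$\partial F(z;q)=\frac{F(z+\alpha q)-F(z)}{\alpha}.$$

Define $P_0(z)=\alpha D(z)$ and $T_0(z;q)=\partial P_0(z;q)$. For $j\ge0$, define

$$\begin{aligned}P_{j+1}(z)&=\kappa_j\,T_j\big(z;P_j(z)\big),\\ T_{j+1}(z;q)&=\partial P_{j+1}(z;q)-2\kappa_j\,T_j\big(z;\partial P_j(z;q)\big).\end{aligned}\tag{5}$$

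For example, $P_1(z)=10\,[D(z+\alpha^2D(z))-D(z)]$. Every $P_j(z)$ is a linear combination of kernel directions. Each of these is computed at $z$ plus a linear combination of earlier ones.

**Algorithm 1:** Large-update algorithm with combined kernel directions

```
Input: an admissible kernel ψ;  τ ≥ 1;  0 < θ < 1;  0 < ε ≤ n;
       a strictly feasible (x,s) and μ = 1 with Ψ(v) ≤ τ and v² ≥ e/2.
while nμ ≥ ε do                                    (outer iteration)
    μ := (1−θ)μ;   v := sqrt(xs/μ);
    while Ψ(v) > τ do                              (inner iteration)
        α := η/‖∇Ψ(v)‖;
        for j = 0,1,2,... do
            (Δx_j, Δs_j) := P_j(x,s);
            h_j := (v/2)(Δx_j/x − Δs_j/s);
            if 2^(j+1) ‖h_j/(v² − e/4)‖² ≤ 1 then J := j and leave the loop;
        x := x + Δx_0 + ... + Δx_J;
        s := s + Δs_0 + ... + Δs_J;
        v := sqrt(xs/μ);
```

The *direct variant* keeps $(\Delta x_0,\Delta s_0)=\alpha D(z)$. It obtains the later directions from (2) with the last equation replaced by

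$$s\Delta x_{j+1}+x\Delta s_{j+1}=-2\kappa_j\Delta x_j\Delta s_j.\tag{6}$$

We shall see that (5) reproduces (6) up to a harmless error.

The idea is as follows. By (3) and (4), the $j$th direction lowers $v^2$ by about $h_j^2$. The next direction repays this loss many times over, and causes a much smaller loss of its own, possibly in other coordinates. The chain stops once the outstanding loss is harmless. It can be long only if it touches coordinates with $v_i^2$ very close to $\frac14$, and then the repayment lifts those coordinates.

## 3. ANALYSIS OF THE ALGORITHM AND ITS COMPUTATIONAL COMPLEXITY

**Lemma 3.1.** An evaluation of $P_j$ requires at most $5^j$ kernel systems. Hence an inner iteration requires at most $\frac54\,5^J$.

Proof. Let $p_j$ and $t_j$ be the numbers of systems needed for $P_j$ and $T_j$. Then $p_0=1$ and $t_0=2$. By (5),

$$p_{j+1}\le p_j+t_j,\qquad t_{j+1}\le2p_{j+1}+2p_j+t_j.$$

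Induction gives $p_j\le5^j$ and $t_j\le4\cdot5^j$. □

In Lemmas 3.2–3.5 we consider one inner iteration that starts with $v>\frac12\mathbf e$ and $\Psi(v)>1$. By Lemma 2.2(i), $\|\nabla\Psi(v)\|>1$, so $\alpha<\eta$. We work in the scaling at the current point and write $u_j$ for the scaled $j$th direction. Thus

$$u_0=-\alpha\nabla\Psi(v),\qquad\|u_0\|=\eta,\qquad h_j=\tfrac12(u_{j,x}-u_{j,s}).$$

**Lemma 3.2.** All points at which (5) calls the kernel system are strictly feasible. In both variants of the algorithm, for every $j\ge0$,

$$\|u_j\|\le10^{-j}\gamma^{2^j},\tag{7}$$

$$vu_{j+1}=2\kappa_jh_j^2-\tfrac12\kappa_ju_j^2+v\xi_{j+1},\qquad\text{where }\sum_{k\ge1}\|\xi_k\|\le\frac\alpha{100}.\tag{8}$$

Proof. We embed the recursion in a holomorphic family with a parameter $\zeta$. It is exact at $\zeta=0$ and agrees with (5) at $\zeta=\alpha$.

*Step 1: the family.* Extend the splitting $p=p_x+p_s$ linearly to $\mathbb C^n$, and define

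$$p*u=\frac{p_xu_s+p_su_x}{v},\qquad L_pu=u+p*u .$$

The product $*$ is symmetric and bilinear, and $\|p*u\|\le2\|p\|\|u\|$ by (3). Let $R_j=2^{-j}\delta/6$ and $B_j=\{p\in\mathbb C^n:\|p\|<R_j\}$. For $p\in B_0$ we have $\|L_p^{-1}\|\le\frac65$. Put

$$\omega=v\sqrt{(\mathbf e+p_x/v)(\mathbf e+p_s/v)},\qquad f(p)=-\alpha\,\omega\,\psi'(\omega)/v,$$

using the principal root. For real $p\in B_0$, the point $z+p$ is strictly feasible, and (2) says that $\alpha D(z+p)=L_p^{-1}f(p)$.

Let $\pi_i=\max(|p_{x,i}|,|p_{s,i}|)$, so that $\|\pi\|\le\|p\|$. Since $|\sqrt{1+w}-1|\le|w|$ for $|w|<1$, we have

$$|\omega_i-v_i|\le3\pi_i<\delta v_i.$$

Hence $f$ is holomorphic on $B_0$. On the disc $|u-v_i|<\delta v_i$, the function $u\psi'(u)-v_i\psi'(v_i)$ is bounded by $3Mv_i^2$. The Schwarz lemma gives $|f_i(p)-f_i(0)|\le9M\alpha\pi_i/\delta$, and so

$$\|f(p)-f(0)\|\le2M\alpha.$$

For complex $|\zeta|<\eta$, define

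$$P_0(p)=L_p^{-1}\Big(f(0)+\frac\zeta\alpha\big(f(p)-f(0)\big)\Big),\qquad \partial F(p;q)=\int_0^1F'(p+\lambda\zeta q)\,q\,d\lambda,$$

where $F'$ is the derivative with respect to $p$. Let $T_0=\partial P_0$, and define the later $P_j,T_j$ by (5). For $\zeta=\alpha$ these are the maps of the algorithm, written in terms of the displacement $p$. Since $\|f(0)\|=\eta$, we have $\|P_0\|\le\frac65(1+2M)\eta\le4M\eta$ on $B_0$.

*Step 2: bounds.* Set

$$\beta_j=\frac{\gamma^{2^j}}{4\cdot10^{j+2}},\qquad a_j=R_{j+2}\beta_j.$$

Then $\beta_j<1$ and

$$a_0=4M\eta,\qquad \beta_{j+1}=4\kappa_j\beta_j^2,\qquad a_{j+1}=2\kappa_j\beta_ja_j.$$

We claim that $P_j$ and $T_j$ are holomorphic in all their variables, including $\zeta$, and that

$$\|P_j\|\le a_j\ \text{ on }B_j,\qquad\|T_j(p;q)\|\le2\beta_j\|q\|\ \text{ on }B_{j+1}\times B_{j+2}.\tag{9}$$

For $(p,q)\in B_{j+1}\times B_{j+2}$, the points $p+\lambda\zeta q$ lie at distance more than $R_{j+2}$ from the boundary of $B_j$. By Cauchy's estimate, the first bound in (9) therefore implies

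$$\|\partial P_j(p;q)\|\le\beta_j\|q\|\quad\text{on }B_{j+1}\times B_{j+2}.\tag{10}$$

This proves (9) for $j=0$.

Assume (9) for $j$. Since $a_j<R_{j+2}$, the map $P_{j+1}$ is defined on $B_{j+1}$ and bounded by $2\kappa_j\beta_ja_j=a_{j+1}$. By (10) for $j$ and $j+1$, the map $T_{j+1}$ is defined on $B_{j+2}\times B_{j+3}$, and

$$\|T_{j+1}(p;q)\|\le(\beta_{j+1}+4\kappa_j\beta_j^2)\|q\|=2\beta_{j+1}\|q\|.$$

This proves (9). The induction also shows that $P_0$ is evaluated only in $B_0$. For $\zeta=\alpha$ all evaluation points are real, so they are strictly feasible.

*Step 3: the case $\zeta=0$.* Now $\partial$ is the directional derivative and $L_pP_0=f(0)$ is constant. We claim that

$$L_pT_j(p;q)=-q*P_j,\qquad L_pP_{j+1}=-\kappa_jP_j*P_j.\tag{11}$$

The first identity implies the second by (5). For $j=0$, the first is the derivative of $L_pP_0=f(0)$ in the direction $q$. If both hold for $j$, differentiating the second gives

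$$L_p\,\partial P_{j+1}+q*P_{j+1}=-2\kappa_j\,\partial P_j*P_j=2\kappa_jL_pT_j(p;\partial P_j).$$

By (5), this is the first identity for $j+1$.

At $p=0$, the second identity in (11) is the scaled form of (6). Thus $u_j=P_j(0)$ in both variants, with $\zeta=0$ for the direct one and $\zeta=\alpha$ for Algorithm 1. Now (7) follows from (9).

*Step 4: the error.* The function

$$\xi_{j+1}(\zeta)=P_{j+1}(0)+\kappa_jP_j(0)*P_j(0)$$

is holomorphic for $|\zeta|<\eta$ and vanishes at $\zeta=0$. Its norm is at most $a_{j+1}+2\kappa_ja_j^2\le2a_{j+1}$. By the Schwarz lemma,

$$\|\xi_{j+1}(\alpha)\|\le\frac{2\alpha}{\eta}\,10^{-j-1}\gamma^2=10^{-j-1}\frac\alpha{50}.$$

Finally, $v(u_j*u_j)=\frac12u_j^2-2h_j^2$ by (3). This gives (8). □

By (3) and (7), the quantity in the stopping test tends to zero, so $J$ is finite. The total step $d=u_0+\dots+u_J$ satisfies

$$\|d-u_0\|\le\gamma^2/9,\qquad\|d\|\le2\eta.\tag{12}$$

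In particular, the new point is strictly feasible. Put

$$r=v^2-\tfrac14\mathbf e,\qquad \ell=2^{J+1}h_J^2,\qquad g=10^Jh_{J-1}^2,$$

with $g=0$ if $J=0$. These are the margin, the outstanding loss and the last repayment.

**Lemma 3.3.** If $v_i^2>\frac34$, then $v_{+,i}^2>\frac12$. If $v_i^2\le\frac34$, then

$$v_{+,i}^2\ge v_i^2+g_i-\ell_i .$$

Proof. The first assertion follows from $v_{+,i}\ge v_i-\|d\|$ and (12).

For the second, drop the index $i$. By Lemma 2.2(i), $u_0\ge\alpha(1-v)\ge\alpha/8$. Let

$$G=\sum_{j<J}2\kappa_jh_j^2,\qquad S=\sum_{j<J}\tfrac12\kappa_ju_j^2,\qquad E=v\sum_{j=1}^J|\xi_j|\le\frac{v\alpha}{100}.$$

By (7) and $v>\frac12$, we have $\frac12\kappa_ju_j^2\le10\gamma\,v|u_j|\le\frac1{10}v|u_j|$. Summing and using (8) gives $S\le\frac1{10}(vu_0+G+S+E)$. Hence

$$S\le\tfrac14(vu_0+G+E).$$

By (3), the Cauchy–Schwarz inequality and $2^{j+1}\le\kappa_j/2$,

$$-d_xd_s\le\Big(\sum_{j\le J}h_j\Big)^2\le\sum_{j\le J}2^{j+1}h_j^2\le\tfrac14G+\ell .$$

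Now (4) and (8) give

$$v_+^2-v^2\ge vu_0+G-S-E-\tfrac14G-\ell\ge\Big(\tfrac34vu_0-\tfrac54E\Big)+\tfrac12G-\ell .$$

The bracket is positive, and $\frac12G\ge g$. □

To pay for the correctors we use the potential

$$\Phi(v)=\sum_{i=1}^n\varphi(v_i^2),\qquad\varphi(w)=\max\Big\{0,\ \frac1{w-1/4}-4\Big\}\quad\big(w>\tfrac14\big).$$

The function $\varphi$ is nonincreasing and vanishes for $w\ge\frac12$.

**Lemma 3.4.** We have $v_+>\frac12\mathbf e$ and

$$\Phi(v_+)\le\Phi(v)+3-\tfrac14\,5^J.$$

Proof. Let $I=\{i:v_i^2\le\frac34\}$. By Lemma 3.3, indices outside $I$ contribute to neither $\Phi(v)$ nor $\Phi(v_+)$. By (3) and (7),

$$2^{j+1}\|h_j\|^2\le\tfrac12\gamma^2\quad\text{for all }j.\tag{13}$$

The stopping test says that $\sum_i\ell_i/r_i^2\le1$. Hence $\ell_i\le\min(r_i^2,\gamma^2)\le\gamma r_i\le r_i/2$. Lemma 3.3 now shows that $v_+>\frac12\mathbf e$ and that, for $i\in I$,

$$\varphi(v_{+,i}^2)\le\varphi(v_i^2+g_i)+\frac{2\ell_i}{r_i^2}.$$

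Summing, we get

$$\Phi(v_+)\le\Phi(v)+2-\Gamma,\qquad\Gamma=\sum_{i\in I}\big(\varphi(v_i^2)-\varphi(v_i^2+g_i)\big).$$

All terms of $\Gamma$ are nonnegative, which settles the case $J=0$. For $J\ge1$ we show that $\Gamma\ge\frac145^J$.

Let $I'=\{i:r_i<\frac18\}\subseteq I$. The test failed at $j=J-1$. By (13), indices outside $I'$ contributed at most $32\gamma^2<\frac12$ to it. Thus

$$\sum_{i\in I'}\frac{g_i}{r_i^2}=5^J\cdot2^J\sum_{i\in I'}\frac{h_{J-1,i}^2}{r_i^2}\ge\frac{5^J}2.\tag{14}$$

By (3) and (7), $g_i\le25\gamma^210^{-J}\le10^{-J}/400$. For $i\in I'$ we therefore have $v_i^2+g_i<\frac12$, and the corresponding term of $\Gamma$ equals

$$\frac{g_i}{r_i(r_i+g_i)}.$$

If $g_i\le r_i$ for all $i\in I'$, then (14) gives $\Gamma\ge\frac145^J$. Otherwise $g_i>r_i$ for some $i\in I'$, and that term alone exceeds $1/(2r_i)>1/(2g_i)\ge200\cdot10^J$. □

The next lemma is the decrease estimate sought in [14], with a constant independent of $n$.

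**Lemma 3.5.** We have $\sqrt{\Psi(v_+)}\le\sqrt{\Psi(v)}-\eta/8$.

Proof. Since $v+d/2\ge v_+>\frac12\mathbf e$, the denominator in (4) exceeds $1$. By (3) and (12),

$$\|v_+-v-u_0/2\|\le\gamma^2/18+\eta^2\le\eta/8 .$$

In particular $\|v_+-v\|\le\eta$. Taylor's theorem and Lemma 2.2(ii) give

$$\Psi(v_+)\le\Psi(v)-\frac{3\eta}8\|\nabla\Psi(v)\|+\frac M{2\delta}\eta^2\le\Psi(v)-\frac\eta4\|\nabla\Psi(v)\|.$$

By Lemma 2.2(i), $\|\nabla\Psi(v)\|\ge\sqrt{\Psi(v)}$. The claim follows from

$$\sqrt{\Psi(v)}-\sqrt{\Psi(v_+)}\ge\frac{\Psi(v)-\Psi(v_+)}{2\sqrt{\Psi(v)}}.\qquad\square$$

**Theorem 3.6.** Let $\psi$ be admissible, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon\le n$. Suppose that the starting point is strictly feasible, with $\mu^0=1$, $\Psi(v^0)\le\tau$ and $(v^0)^2\ge\frac12\mathbf e$. Then both variants of Algorithm 1 keep $v>\frac12\mathbf e$ and stop at a strictly feasible point with

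$$x^Ts\le\epsilon\big(1+\sqrt{2\tau/n}\big)^2.$$

Their total number $N$ of inner iterations satisfies

$$N\le\frac8\eta\sqrt{\Psi_0}\,\Big(1+\frac1\theta\log\frac n\epsilon\Big).\tag{15}$$

Moreover:

(i) Algorithm 1 solves at most $15N$ linear systems. Each is the kernel system (2), at a strictly feasible point and for the current value of $\mu$.

(ii) The direct variant solves $N$ kernel systems and at most $1.55N$ corrector systems (6).

Proof. An update of $\mu$ increases $v$, so it preserves $v>\frac12\mathbf e$ and does not increase $\Phi$. By Lemma 3.4, the bound $v>\frac12\mathbf e$ holds throughout.

Each outer iteration starts with $\Psi\le\Psi_0$, by Lemma 2.2(iii). By Lemma 3.5 it contains at most $8\sqrt{\Psi_0}/\eta$ inner iterations. There are at most $1+\frac1\theta\log\frac n\epsilon$ outer iterations, which proves (15). At termination, $n\mu<\epsilon$ and $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2$.

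Let $J_k$ be the value of $J$ in the $k$th inner iteration of the whole run. Since $\Phi(v^0)=0$ and $\Phi\ge0$, summing Lemma 3.4 gives

$$\sum_{k=1}^N5^{J_k}\le12N .$$

Together with Lemmas 3.1 and 3.2, this proves (i). By Jensen's inequality, the mean of the $J_k$ is at most $\log_512<1.55$, which proves (ii). □

For a large-update method, with constant $\theta$ and $\tau=O(n)$, we have $\Psi_0=O(n)$. For a small-update method, with $\theta=\Theta(1/\sqrt n)$ and $\tau=O(1)$, we have $\Psi_0=O(1)$. In both cases the total number of kernel systems is

$$O\Big(\sqrt n\log\frac n\epsilon\Big)$$

for $\epsilon\le n/2$. The implied constant depends on the kernel only through $M$ and $\delta$.

## 4. CONCLUSIONS AND REMARKS

The bound announced in [14] fails for the step size used there, but it is attainable with the same search directions. It is also attainable with the directions of every other admissible kernel. Once directions may be combined, the barrier term has no effect on the order of the large-update bound. The lower bound on the scaled variables, which [14] assumes, is maintained here at constant amortized cost.

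*Long steps.* The step size $\alpha$ is only a default. By Lemmas 3.1, 3.4 and 3.5, an inner iteration decreases

$$\Phi(v)+\frac{32}{\eta}\sqrt{\Psi(v)}$$

by at least one fifth of the number of systems it solves. The iteration may therefore be followed by any line or subspace search that keeps $v>\frac12\mathbf e$ and does not increase this function. The total number of systems remains at most $20$ times the right-hand side of (15).

*Starting points.* Suppose that $x_is_i\ge\beta x^Ts/n$ for all $i$, with $0<\beta\le1$. Rescale so that $\min_ix_is_i=1=\mu$. Then $v\ge\mathbf e$ and $\Psi(v)=O(n/\beta)$. Running the inner loop once, before the first update, gives $\Psi(v)\le\tau$ at an additional cost of $O(\sqrt{n/\beta})$ systems. The amortization of $\Phi$ includes this phase, so the rest of the analysis is unchanged.

*Monotone problems.* The proof of Theorem 3.6 uses the first two relations in (3) only as upper bounds on $\|d_x\|^2+\|d_s\|^2$ and $\|h\|$. These bounds hold whenever $d_x^Td_s\ge0$. The theorem therefore extends to monotone linear complementarity problems and to convex quadratic programming.

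We leave open whether a fixed number of kernel systems in every inner iteration can achieve the same bound. We also leave open the extension to the Nesterov–Todd kernel directions of semidefinite programming, whose systems lack the bilinear structure used in (11).
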